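# A Short Convergence Proof for the Relaxed-Inertial Proximal Point Algorithm in Strongly Quasiconvex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grad, Lara and Marcavillaca proved that the relaxed-inertial proximal point algorithm converges to the minimizer of a continuous strongly quasiconvex function on a linear subspace of $\mathbb{R}^n$. They assume inertial parameters in $[0,\alpha]$ with $\alpha<1$, relaxation parameters in a compact subinterval of $]0,2[$, step sizes bounded away from zero, and a summability condition on the inertial terms. We give a short, self-contained proof in which all assertions of their theorem come from summing one inequality. The step sizes only need to have a divergent sum. The same inequality yields a short proof of their sufficient condition for summability, which concerns nondecreasing inertial parameters.

**Keywords:** Proximal point algorithms, Inertial methods, Relaxed methods, Strong quasiconvexity.

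## 1 Introduction

The proximal point algorithm goes back to Martinet [11] and Rockafellar [16]. Inertial and relaxed versions for convex and monotone problems were analyzed in [1–4], among other works. Lara [10] showed that the basic method also converges for the strongly quasiconvex functions of Polyak [15], which need not be convex and whose proximity operators may be set-valued.

Grad, Lara and Marcavillaca [7] extended this result to the relaxed-inertial method. Their main statement, [7, Theorem 3.1], has two parts. Under a summability condition, part (a) says that the residuals vanish and that the distances from the iterates to suitable reference points converge. Part (b) says that the iterates tend to the minimizer if the step sizes are also bounded away from zero. The proof uses an existence theorem and a parametric proximal inequality from [10], a lemma on real sequences from [2], two preparatory propositions, and an analysis of cluster points.

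For the method without inertia and relaxation, Pischke [14] replaced the cluster points by a quantitative argument. He locates an iteration with a small residual, converts this into a small distance to the minimizer, and propagates the bound by Fejér monotonicity. Després and Pischke [6] extended this approach, with rates, to a relaxed-inertial method for equilibrium problems on Hadamard manifolds, under two-sided bounds on the step sizes. They remark that it should carry over to the setting of [7], but do not give details. These are the closest works we know.

We show that part (b) needs no separate analysis. Strong quasiconvexity contributes to each step a decrease proportional to $c_k\|z^k-\overline{x}\|^2$, where $c_k$ is the step size, $z^k$ the proximal point and $\overline{x}$ the minimizer. This term is discarded in [7, Proposition 3.1]. If it is kept, the summation that proves (a) also gives $\sum_k c_k\|z^k-\overline{x}\|^2<+\infty$, and (b) follows as soon as $\sum_k c_k=+\infty$. No subsequence, error bound or propagation step is needed. The second main result of [7], a sufficient condition for summability, follows by summing the same inequality and using the triangle inequality in $\ell^2$. This replaces the Lyapunov sequence and the two lemmas on roots of quadratics used there.

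The basic ingredients are known. The two lemmas of Section 2 come from [8, 10, 13], and the control of the inertial term by a geometric series is the idea of Alvarez and Attouch [2]. Keeping a quadratic gain in a Fejér inequality is also customary for strongly monotone problems. Our contribution is the shorter route, and we prove every ingredient in full.

Section 2 contains the definitions and the two lemmas. The convergence theorem is proved in Section 3 and the sufficient condition in Section 4. Statements of [7] are numbered as in its version of August 22, 2022.

## 2 Preliminaries and Basic Definitions

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. Let $K\subseteq\mathbb{R}^n$ be a linear subspace. A function $h:K\to\mathbb{R}$ is *strongly quasiconvex with modulus* $\gamma>0$ if, for all $x,y\in K$ and $\lambda\in[0,1]$,

$$h((1-\lambda)x+\lambda y)\le\max\{h(x),h(y)\}-\lambda(1-\lambda)\frac{\gamma}{2}\|x-y\|^2. \tag{2.1}$$

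For $c>0$ and $y\in K$, the *proximity operator* is given by

$$\mathrm{Prox}_{ch}(K,y):=\arg\min_{u\in K}\Big\{h(u)+\frac{1}{2c}\|u-y\|^2\Big\}.$$

Our standing assumption is the one of [7, Theorem 3.1]:

$(A)$ $K\subseteq\mathbb{R}^n$ is a linear subspace, and $h:K\to\mathbb{R}$ is continuous and strongly quasiconvex with modulus $\gamma>0$.

The first lemma is due to Lara [10]. The radial estimate in its proof also appears in the proof of [13, Theorem 4.2].

**Lemma 2.1.** *Under $(A)$, the function $h$ has a unique minimizer $\overline{x}$ on $K$, and $\mathrm{Prox}_{ch}(K,y)\neq\emptyset$ for all $c>0$ and $y\in K$.*

*Proof.* Let $m$ be the minimum of $h$ on the closed unit ball of $K$. If $h(x)\le h(0)$ and $r:=\|x\|>1$, then (2.1) with $\lambda=1/r$ gives

$$m\le h(x/r)\le h(0)-\frac{\gamma}{2}(r-1).$$

So $\{x\in K: h(x)\le h(0)\}$ is bounded, hence compact, and $h$ attains its minimum. By (2.1), two distinct minimizers would give a smaller value at their midpoint. Since $h$ is bounded below, the continuous function $h+\|\cdot-y\|^2/(2c)$ is coercive and also attains its minimum. $\square$

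The second lemma is a limiting case of [10, Proposition 7]; see also [8, Propositions 36 and 40].

**Lemma 2.2.** *Assume $(A)$, and let $c>0$, $y\in K$ and $z\in\mathrm{Prox}_{ch}(K,y)$. If $x\in K$ and $h(x)\le h(z)$, then*

$$2\langle y-z,z-x\rangle\ge\gamma c\,\|z-x\|^2. \tag{2.2}$$

*Proof.* Let $u=z+\lambda(x-z)$ with $\lambda\in\,]0,1[$. By (2.1) and then by the minimality of $z$,

$$\begin{aligned}\lambda(1-\lambda)\gamma c\,\|z-x\|^2&\le 2c\,(h(z)-h(u))\le\|u-y\|^2-\|z-y\|^2\\&=2\lambda\langle y-z,z-x\rangle+\lambda^2\|z-x\|^2.\end{aligned}$$

Divide by $\lambda$ and let $\lambda\downarrow0$. $\square$

## 3 The Relaxed-Inertial Proximal Point Algorithm

The method of [7] for minimizing $h$ on $K$ is the following.

**Algorithm 1.** Fix $x^0=x^{-1}\in K$, $\alpha\in[0,1[$ and $0<\rho'\le\rho''<2$. For $k\ge0$, choose $\alpha_k\in[0,\alpha]$, $c_k>0$ and $\rho_k\in[\rho',\rho'']$, and compute

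$$y^k=x^k+\alpha_k(x^k-x^{k-1}),\qquad z^k\in\mathrm{Prox}_{c_kh}(K,y^k),\qquad x^{k+1}=(1-\rho_k)y^k+\rho_kz^k.$$

**Remark 3.1.** The iterates exist by Lemma 2.1 and stay in $K$. In [7] the algorithm stops when $z^k=y^k$. In that case (2.2) with $x=\overline{x}$ gives $y^k=z^k=\overline{x}$. We therefore consider infinite sequences, without requiring $z^k\ne y^k$.

As in [7], let

$$\Omega:=\{x\in K: h(x)\le h(z^k)\ \text{for all } k\ge0\}.$$

This set contains $\overline{x}$. For a given $x^*\in\Omega$, put

$$v^k:=x^k-x^{k-1},\qquad \eta_k:=\|x^k-x^*\|^2,$$

$$s_k:=\rho_k(2-\rho_k)\|y^k-z^k\|^2+\rho_k\gamma c_k\|z^k-x^*\|^2.$$

Note that $v^0=0$, $\eta_{-1}=\eta_0$ and $s_k\ge0$. All our results rest on the next inequality.

**Proposition 3.1.** *Under $(A)$, for every $x^*\in\Omega$ and $k\ge0$,*

$$\eta_{k+1}+s_k\le\|y^k-x^*\|^2=\eta_k+\alpha_k(\eta_k-\eta_{k-1})+\alpha_k(1+\alpha_k)\|v^k\|^2. \tag{3.1}$$

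*Proof.* Squaring $x^{k+1}-x^*=(y^k-x^*)-\rho_k(y^k-z^k)$ gives

$$\eta_{k+1}=\|y^k-x^*\|^2-\rho_k(2-\rho_k)\|y^k-z^k\|^2-2\rho_k\langle y^k-z^k,z^k-x^*\rangle,$$

so the inequality follows from (2.2). For the equality, square $y^k-x^*=(x^k-x^*)+\alpha_kv^k$ and use $2\langle x^k-x^*,v^k\rangle=\eta_k-\eta_{k-1}+\|v^k\|^2$. $\square$

We can now prove [7, Theorem 3.1], with a weaker hypothesis in part (b).

**Theorem 3.1.** *Assume $(A)$, and let $\{x^k\}_k$, $\{y^k\}_k$ and $\{z^k\}_k$ be generated by Algorithm 1. Suppose that*

$$\sum_{k=0}^\infty\alpha_k\|x^k-x^{k-1}\|^2<+\infty. \tag{3.2}$$

*(a) For every $x^*\in\Omega$, the limit $\lim_{k\to\infty}\|x^k-x^*\|$ exists. Moreover, $\|x^{k+1}-y^k\|\to0$ and $\|z^k-y^k\|\to0$.*

*(b) If also $\sum_kc_k=+\infty$, in particular if $c_k\ge c'>0$ for all $k$, then $\{x^k\}_k$, $\{y^k\}_k$ and $\{z^k\}_k$ converge to the minimizer $\overline{x}$, and $h(x^k)\to\min_Kh$.*

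*Proof.* (a): Fix $x^*\in\Omega$. Define $t_0:=0$ and $t_{k+1}:=\alpha t_k+2\alpha_k\|v^k\|^2$. Then $t_k\ge0$, and summing a geometric series gives

$$\sum_kt_k=\frac{2}{1-\alpha}\sum_k\alpha_k\|v^k\|^2<+\infty.$$

If $\eta_k-\eta_{k-1}\le t_k$, as is the case for $k=0$, then (3.1) yields

$$\eta_{k+1}-\eta_k+s_k\le t_{k+1}.$$

Since $s_k\ge0$, this holds for all $k$ by induction. Thus the nonnegative sequence $\eta_k+\sum_{j>k}t_j$ decreases by at least $s_k$ at step $k$. Hence $\{\eta_k\}_k$ converges and $\sum_ks_k<+\infty$. As $s_k\ge\rho'(2-\rho'')\|y^k-z^k\|^2$, both $z^k-y^k$ and $x^{k+1}-y^k=\rho_k(z^k-y^k)$ tend to $0$.

(b): Take $x^*=\overline{x}$. By (a), the distances from $x^{k+1}$, $y^k$ and $z^k$ to $\overline{x}$ have a common limit $\ell$. Since

$$\rho'\gamma\sum_kc_k\|z^k-\overline{x}\|^2\le\sum_ks_k<+\infty\qquad\text{and}\qquad\sum_kc_k=+\infty,$$

we have $\ell=0$. By continuity, $h(x^k)\to h(\overline{x})$. $\square$

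**Remark 3.2.** The condition $\sum_kc_k=+\infty$ is the classical one from the convex case [5], and it cannot be dropped. For $h(x)=x^2/2$ on $\mathbb{R}$, with $\alpha_k=0$ and $\rho_k=1$, one has $x^{k+1}=x^k/(1+c_k)$. If $x^0\ne0$, this sequence tends to $0$ only when $\sum_kc_k=+\infty$.

The proof of the theorem is complete, but we record one more consequence of (3.1). When the step sizes are bounded away from zero, it gives the convergence of $\{x^k\}_k$ without part (a), under a condition that is also necessary. Related linear estimates appear in [9] for the basic method and in [12] for inertial fixed point iterations.

**Proposition 3.2.** *Assume $(A)$ and $c_k\ge c'>0$ for all $k$. The sequence $\{x^k\}_k$ generated by Algorithm 1 converges to $\overline{x}$ if and only if $\alpha_k\|x^k-x^{k-1}\|\to0$.*

*Proof.* Necessity is clear. For sufficiency, take $x^*=\overline{x}$ and $\mu:=\rho'\min\{2-\rho'',\gamma c'\}\in\,]0,1]$. Then

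$$s_k\ge\mu\big(\|y^k-z^k\|^2+\|z^k-\overline{x}\|^2\big)\ge\frac{\mu}{2}\|y^k-\overline{x}\|^2.$$

With $q:=\sqrt{1-\mu/2}<1$, inequality (3.1) gives

$$\|x^{k+1}-\overline{x}\|\le q\|y^k-\overline{x}\|\le q\|x^k-\overline{x}\|+\alpha_k\|v^k\|.$$

Therefore $\|x^k-\overline{x}\|\le q^k\|x^0-\overline{x}\|+\sum_{j<k}q^{k-1-j}\alpha_j\|v^j\|\to0$. $\square$

## 4 Sufficient Conditions

We now derive (3.2) from a condition on the parameters alone. Conditions of the form (4.1) below are known for monotone and fixed point problems, where they are treated with a Lyapunov sequence (see [3, 12]). Here we sum (3.1) first and estimate afterwards.

**Theorem 4.1.** *Assume $(A)$, let $\{x^k\}_k$ be generated by Algorithm 1, and put $\kappa:=2/\rho''-1$. If $\{\alpha_k\}_k$ is nondecreasing and*

$$\varepsilon:=\kappa(1-\alpha)^2-\alpha(1+\alpha)>0, \tag{4.1}$$

*then*

$$\sum_{k=1}^\infty\|x^k-x^{k-1}\|^2\le\frac{\|x^0-\overline{x}\|^2}{\varepsilon(1-\alpha)}. \tag{4.2}$$

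*In particular, (3.2) holds and Theorem 3.1 applies.*

*Proof.* Take $x^*=\overline{x}$, fix $N\ge0$, and let $V_N:=\sum_{k=0}^N\|v^{k+1}\|^2$. Since $v^0=0$, we have $\sum_{k=0}^N\|v^k\|^2\le V_N$. From $\rho_k(z^k-y^k)=v^{k+1}-\alpha_kv^k$ and the triangle inequality in $(\mathbb{R}^n)^{N+1}$,

$$\sum_{k=0}^Ns_k\ge\kappa\sum_{k=0}^N\|v^{k+1}-\alpha_kv^k\|^2\ge\kappa(1-\alpha)^2V_N.$$

Since $\eta_{-1}=\eta_0$ and $\{\alpha_k\}_k$ is nondecreasing,

$$\sum_{k=0}^N\alpha_k(\eta_k-\eta_{k-1})\le\sum_{k=1}^N(\alpha_k\eta_k-\alpha_{k-1}\eta_{k-1})\le\alpha\eta_N.$$

Summing (3.1) over $k=0,\dots,N$ therefore gives

$$\eta_{N+1}+\varepsilon V_N\le\eta_0+\alpha\eta_N.$$

By induction, $\eta_N\le\eta_0/(1-\alpha)$ for all $N$. The same inequality then gives $\varepsilon V_N\le\eta_0/(1-\alpha)$, which proves (4.2). $\square$

As a consequence we obtain [7, Theorem 4.1].

**Corollary 4.1.** *Assume $(A)$, and let $\{x^k\}_k$ be generated by Algorithm 1 with $\{\alpha_k\}_k$ nondecreasing. Suppose that, for some $\beta\in\,]\alpha,1[$,*

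$$\rho''=\frac{2\rho'(\beta^2-\beta+1)}{2\rho'\beta^2+(2-\rho')\beta+\rho'}. \tag{4.3}$$

*Then $\sum_k\|x^k-x^{k-1}\|^2<+\infty$. If also $\sum_kc_k=+\infty$, then $x^k\to\overline{x}$ and $h(x^k)\to\min_Kh$.*

*Proof.* By (4.3) and $2/\rho'-1\ge\kappa$,

$$(\kappa+1)(\beta^2-\beta+1)=2\beta^2+\Big(\frac{2}{\rho'}-1\Big)\beta+1\ge2\beta^2+\kappa\beta+1.$$

This rearranges to $\kappa(1-\beta)^2\ge\beta(1+\beta)$. Since $0\le\alpha<\beta<1$, condition (4.1) follows, and Theorem 4.1 applies. $\square$

**Remark 4.1.** (i) For $\rho''=1$, condition (4.1) is the bound $\alpha<1/3$ of [2].

(ii) Suppose that $h$ is only quasiconvex ($\gamma=0$), that the proximal points exist, and that $\Omega\ne\emptyset$. Then Theorem 3.1(a) and the estimate (4.2), with $\overline{x}$ replaced by any point of $\Omega$, hold with the same proofs.

## 5 Conclusions

Both main theorems of [7] follow by summing inequality (3.1), once the term contributed by strong quasiconvexity is kept. This removes the cluster point analysis from the first proof and weakens the lower bound on the step sizes to $\sum_kc_k=+\infty$. The second proof needs neither a Lyapunov sequence nor root computations. Compactness enters only in Lemma 2.1, so the remaining arguments hold in any real Hilbert space in which the minimizer and the proximal points exist.
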